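\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\IQ}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}[1]{\langle #1\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\begin{frontmatter}
\title{Spectral Maximizing Products of Triply Exponential Length in Sign-Matrix Families with Two Rank-one Members}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study finite matrix families in which all members but one have rank one. Liu and Xiao, and Morris, showed that the joint spectral radius of such a family is attained by a finite product. We ask how long that product may have to be. In the first part, we construct, for all large $n$, families of three $n\times n$ matrices with entries $0,\pm1$, two of them of rank one, whose shortest spectral maximizing product has length at least $\exp\exp\exp(cn)$. For pairs of binary matrices with a rank-one member we obtain $\exp\exp(cn)$. In the second part, the dimension is a fixed absolute constant and the entries are integers bounded by $H$. We construct pairs with a rank-one member for which the length is superpolynomial in $H$ and, under the generalized Riemann hypothesis, at least $\exp(H^c)$. A second rank-one member again adds one exponential. In all these examples the algebraic degree of the joint spectral radius equals the length.
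\end{abstract}
\end{frontmatter}

\section{Introduction}

The joint spectral radius measures how fast long products of matrices from a given set can grow. It governs the stability of switched systems, the regularity of wavelets and the growth of many combinatorial sequences \cite{Jungers}. Its exact value is usually found by exhibiting an optimal product, so it is important to know how long such a product can be.

Let $\F$ be a finite set of $n\times n$ matrices, and let $\F_k$ be the set of its products of length $k$. Write $\rho(A)$ for the spectral radius of $A$, and put $\bar\rho_k(\F)=\max_{A\in\F_k}\rho(A)^{1/k}$. By the theorem of Berger and Wang \cite{BW}, the joint spectral radius (JSR) satisfies
\begin{equation}\label{bw}
\rho(\F):=\lim_{k\to\infty}\max_{A\in\F_k}\|A\|^{1/k}=\sup_{k\ge1}\bar\rho_k(\F).
\end{equation}
A product $A\in\F_k$ is spectral maximizing if $\rho(A)^{1/k}=\rho(\F)$. The family has the finiteness property if
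\[
L(\F)=\min\{k\ge 1:\ \bar\rho_k(\F)=\rho(\F)\}
\]
is finite. This property was conjectured for all finite families \cite{LW}, but it fails in general \cite{BM}. When it holds for an integer family, $\rho(\F)$ is an algebraic number, whose degree over $\IQ$ we denote by $\deg\rho(\F)$. A sign matrix has entries in $\{0,\pm1\}$, and a binary matrix has entries in $\{0,1\}$.

The earlier results on rank-one matrices fall into two groups. The first concerns families of $m$ matrices which all have rank one. Here $L(\F)\le m$ \cite{LX,Morris}, and the JSR can be computed in polynomial time by Karp's maximum cycle mean algorithm \cite{AP}.

The second allows one member $A$ of arbitrary rank. Dai, Huang, Liu and Xiao \cite{DHLX} proved the finiteness property for pairs of this kind. Liu and Xiao \cite[Corollary 1]{LX} extended it to any number of rank-one members, and Morris \cite{Morris} obtained it from a more general theorem. Liu and Xiao also gave a formula for the JSR, as a maximum over products in which distinct rank-one members are separated by powers of $A$, and remarked that Karp's algorithm still applies. The exponents of $A$ in their formula are unbounded. To turn the formula into a finite search, one needs a bound for $L(\F)$.

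Such a bound must depend on the entries. Lagarias and Wang \cite{LW} obtained arbitrarily long optimal products from a real rotation and a rank-one matrix. After clearing denominators, \cite[Example 5]{DHLX} gives $2\times2$ pairs with integer entries bounded by $H$ and $L(\F)\ge H$. We know of no earlier lower bound for this class that is superpolynomial in $H$ in fixed dimension, or doubly exponential in $n$ for bounded entries.

The contributions of this paper are the following examples. Here $c>0$ is an absolute constant, and $n$ and $H$ are sufficiently large. Each pair has a rank-one member and each triple has two.
\begin{itemize}
\item[(i)] There are $n\times n$ binary pairs with $L\ge\exp\exp(cn)$, and $n\times n$ sign triples with $L\ge\exp\exp\exp(cn)$ (Theorem \ref{dimension}).
\item[(ii)] There are explicit irreducible $5\times5$ triples with integer entries bounded by $H$ and $L=H^{\Theta(H)}$ (Example \ref{five}).
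\item[(iii)] In one fixed dimension, there are pairs with integer entries in $[0,H]$ and $L\ge H^{c\sqrt{\log H/\log\log H}}$. Under the generalized Riemann hypothesis, there are such pairs with $L\ge\exp(H^c)$. For triples with integer entries in $[-H,H]$, the same bounds hold for $\log L$ (Theorem \ref{height}).
\end{itemize}
In each case $\deg\rho(\F)=L(\F)$. So the bounds also apply to any method that writes down the minimal polynomial of the JSR as a list of coefficients.

Our constructions use linear recurrences whose first positive term comes very late, and they owe two ideas to Ouaknine and Worrell. One is to substitute independent cosines into a quartic polynomial \cite{OWult}. Combined with repeated squaring, this already gives sign changes at indices doubly exponential in a power of the input size. The other is to express a Diophantine inequality as the sign of a recurrence with repeated roots \cite{OWlow}. The main new points are the extra exponential produced by a second rank-one member, the linear dependence on $n$ in (i), and the late sign changes in fixed order which give (iii).

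The paper is organized as follows. In section 2 we turn recurrences into matrix families and give the $5\times5$ example. Section 3 treats sign and binary matrices, and section 4 treats fixed dimension. Section 5 contains concluding remarks.

\section{Finite matrix family with rank-one members}

We first fix some notation. For real $\alpha$, let $e(\alpha)=e^{2\pi i\alpha}$ and let $\dist{\alpha}$ be the distance from $\alpha$ to $\IZ$. Then
\[
4\dist\alpha\le|e(\alpha)-1|=2|\sin\pi\alpha|\le2\pi\dist\alpha .
\]
Throughout, $\theta\in(0,1)$ is defined by $e(\theta)=(3+4i)/5$. It is irrational, because $e(\theta)$ is not an algebraic integer.

We use Baker's theorem in the following form \cite{Baker}. A nonzero linear form in fixed logarithms of algebraic numbers, with integer coefficients bounded by $M\ge2$, has modulus at least $M^{-C}$, where $C$ depends only on the logarithms. Applied to $2\pi i\theta$ and $\pi i$, it gives an absolute integer $\kappa\ge2$ such that
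\begin{equation}\label{baker}
\dist{m\theta}\ge(2m)^{-\kappa}\qquad\text{for all integers } m\ge1 .
\end{equation}

\subsection{The effect of a second rank-one member}

Let $\lambda\equiv5\pmod{20}$ be a positive integer. Let $A_0$ be an integer matrix with $\rho(A_0)=\lambda$, and let $x,y$ be nonzero integer vectors. Put
\[
G=\frac{\lambda}{5}\bmat{3&-4\\4&3},\qquad y'=\bmat{1\\0},\qquad x'=Gy'.
\]
We associate with these data the pair $\cP=\{A_0,xy^T\}$ and the triple
\[
\cT=\left\{A=\bmat{A_0&0\\0&G},\ R_1=\bmat{0&0\\x'y^T&0},\ R_2=\bmat{0&xy'^T\\0&0}\right\}.
\]
Define
\[
u_j=y^TA_0^jx=\lambda^{j+1}(1+g_j),\qquad
w_k=y'^TG^kx'=\lambda^{k+1}\cos 2\pi(k+1)\theta .
\]
Each $w_k=(\lambda/5)^{k+1}\re(3+4i)^{k+1}$ is an odd integer.

A product with a rank-one factor has rank at most one, so its spectral radius is the modulus of its trace. For $\cP$, such a product is, up to cyclic permutation, a concatenation of blocks $xy^TA_0^j$. Its trace is the product of the corresponding $u_j$. For $\cT$ we have $R_1A^jR_1=R_2A^jR_2=0$, and $R_1A^j$ and $R_2A^j$ have trace zero. Hence such a product either has trace zero or is cyclically a concatenation of blocks $R_1A^jR_2A^k$. In the latter case its trace is the product of the corresponding $u_jw_k$. By (\ref{bw}),
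\begin{equation}\label{formula}
\begin{split}
\rho(\cP)&=\max\Big\{\lambda,\ \sup_{j\ge0}|u_j|^{1/(j+1)}\Big\},\\
\rho(\cT)&=\max\Big\{\lambda,\ \sup_{j,k\ge0}|u_jw_k|^{1/(j+k+2)}\Big\}.
\end{split}
\end{equation}

The pair can exploit a gain $g_j>0$ at once, however small it is. The triple must also pass through the rotation block, and must stay there until the loss from the cosine is smaller than the gain.

\begin{Lemma}\label{amplify}
Suppose that every $u_j$ is positive and congruent to $2$ modulo $4$, and that $g=\sup_jg_j$ satisfies $0<g\le1$. Then for $\F=\cP$ and for $\F=\cT$ we have $\rho(\F)>\lambda$ and $L(\F)=\deg\rho(\F)$. Moreover,
\begin{enumerate}
\item[(1)] $\bar\rho_\ell(\cP)=\lambda$ for $1\le \ell\le\min\{j:g_j>0\}$;
\item[(2)] $\bar\rho_\ell(\cT)=\lambda$ for $1\le \ell\le\frac14g^{-1/(2\kappa)}$.
\end{enumerate}
In particular, $L(\cP)$ and $L(\cT)$ exceed these respective bounds.
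\end{Lemma}

\begin{proof}
Since $g>0$ and $\sup_k|\cos2\pi(k+1)\theta|=1$, both suprema in (\ref{formula}) exceed $\lambda$. A block of length $\ell$ has trace at most $2\lambda^\ell$ in modulus, so both suprema are attained.

Let $\ell$ be the length of a maximizing block. Then $N=\rho(\F)^\ell$ equals some $u_j$ or $|u_jw_k|$, so $N\equiv2\pmod4$. By Eisenstein's criterion $z^\ell-N$ is irreducible, and $\deg\rho(\F)=\ell$. A spectral maximizing product of any length $\ell'$ has a rank-one factor, because $\rho(\F)>\lambda$. Hence $\rho(\F)^{\ell'}$ is an integer, which forces $\ell'\ge\ell$. Thus $L(\F)=\ell$.

If a product has normalized spectral radius greater than $\lambda$, then so does one of its blocks. For $\cP$ this means $g_j>0$, and the block has length $j+1$. This proves (1). For $\cT$, writing $m=k+1$, it implies $(1+g)|\cos2\pi m\theta|>1$. By (\ref{baker}),
\[
4(4m)^{-2\kappa}\le4\dist{2m\theta}^2\le\sin^22\pi m\theta<1-(1+g)^{-2}\le2g .
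\]
Therefore $m>\frac14g^{-1/(2\kappa)}$, which proves (2).
\end{proof}

\subsection{A theoretical example}

An exponentially small gain can be produced by a $3\times 3$ block.

\begin{example}\label{five}
For a positive integer $h\equiv1\pmod4$, let $\lambda=5h$ and
\[
A_0=\bmat{5h&0&0\\0&1&1\\0&0&1},\qquad x=\bmat{5h\\1-4h\\4},\qquad y=\bmat{1\\1\\0}.
\]
Then $\cT$ is an irreducible family of $5\times5$ integer matrices with entries bounded by $5h$, and
\[
\tfrac14(5h)^{(h+1)/(2\kappa)}<L(\cT)=\deg\rho(\cT)\le4\big(h+2+2\pi(5h)^{(h+1)/2}\big).
\]
\end{example}

Indeed, $u_j=\lambda^{j+1}+4(j-h)+1$ is positive and congruent to $2$ modulo $4$. Since $4i+1\le\lambda^i$ for all integers $i\ge0$, we have $g=g_h=\lambda^{-h-1}$. Lemma \ref{amplify} gives the lower bound and the degree.

For the upper bound, let $Q=\lceil2\pi g^{-1/2}\rceil$. Dirichlet's theorem gives $1\le m\le Q$ with $\dist{2m\theta}\le1/Q$. Then $\sin^22\pi m\theta\le g/4$, and
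\[
(1+g)|\cos2\pi m\theta|\ge(1+g)(1-g/4)\ge e^{g/4}.
\]
Hence $\log(\rho(\cT)/\lambda)\ge g/(4(h+1+Q))$. A maximizing block has length $L(\cT)$, so $(\rho(\cT)/\lambda)^{L(\cT)}\le1+g\le e^g$. Thus $L(\cT)\le4(h+1+Q)$.

Finally, the minimal recurrences of $u$ and $w$ have orders $3$ and $2$. So the vectors $A_0^jx$ and the rows $y^TA_0^j$ each span a space of dimension $3$, and the vectors $G^kx'$ and the rows $y'^TG^k$ each span one of dimension $2$. By applying the matrices $R_1A^j$ and $R_2A^k$, we see that a nonzero invariant subspace contains $(0,x')$ or $(x,0)$. It contains both, since $u_0w_0\ne0$, and so it is the whole space.

\subsection{Matrix families from linear recurrences}

A \emph{realization} of size $s$ and height $h\ge1$ of an integer sequence $v=(v_k)_{k\ge0}$ is a representation
\[
v_k=b^TB^ka,\qquad B\in\IZ^{s\times s},\quad a\in\IZ^s,\quad b\in\{0,1\}^s,
\]
in which all entries are bounded in modulus by $h$. Companion matrices give realizations of integer linear recurrences. Direct sums and Kronecker products give realizations of sums and products of sequences. We write
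\[
\tau(v)=\min\{k\ge0:v_k>0\},
\]
with $\tau(v)=\infty$ if no term is positive.

The nonnegative embedding in the next proof adapts the reduction from recurrences to Markov chains in \cite{AAOW}. The splitting of coordinates follows Jungers and Blondel \cite{JB}.

\begin{Theorem}\label{transfer}
From a realization of $v$ of size $s$ and height $h$, one can compute in polynomial time an integer $\lambda\le34sh$, a nonnegative integer pair $\cP$ with a rank-one member, and an integer triple $\cT$ with two rank-one members. Their dimensions are at most $16s+15$, their entries are bounded by $\lambda$, and the following hold.
\begin{enumerate}
\item[(1)] If $\tau(v)=\infty$, then $\rho(\cP)=\lambda$.
\item[(2)] If $\tau(v)<\infty$, then $\rho(\cP)>\lambda$ and
\[
L(\cP)=\deg\rho(\cP)>\tau(v),\qquad L(\cT)=\deg\rho(\cT)>\tfrac14\,2^{\tau(v)/(2\kappa)} .
\]
\item[(3)] If $h=1$, then $\cP$ and $\cT$ can be replaced by a binary pair and a sign triple of dimension $O(s)$. The replacement preserves the spectral radius of every product, and the rank-one members keep rank one.
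\end{enumerate}
\end{Theorem}

\begin{proof}
The sequence $\tilde v_k=4v_k-3$ has $\tau(\tilde v)=\tau(v)$. By taking a direct sum, it has a realization $(B,a,b)$ of size $s'=4s+3$ and height $h$. Let $\lambda$ be the least integer with $\lambda\ge2s'h$ and $\lambda\equiv5\pmod{20}$. The vector $a$ and the columns of $B$ have $1$-norm at most $\lambda/2$, so $|\tilde v_k|\le(\lambda/2)^{k+1}$.

Split $B=B_+-B_-$ and $a=a_+-a_-$ into entrywise positive and negative parts, and put
\[
\hat B=\bmat{B_+&B_-\\B_-&B_+},\qquad \hat a=\bmat{a_+\\a_-}.
\]
Then $\hat B^k\hat a=(z_k^+,z_k^-)$ with $z_k^+-z_k^-=B^ka$. With $\one$ denoting an all-ones vector, define
\[
A_0=\bmat{\hat B&0&0\\0&\hat B&0\\0&\lambda\one^T-\one^T\hat B&\lambda},\qquad
x=\bmat{\hat a\\ \hat a\\ \lambda-\one^T\hat a},
\]
and $y=(b,0,\one,\one-b,1)$, where the first four parts of $y$ have length $s'$. These data are nonnegative and $y$ is binary. Also $\rho(A_0)=\lambda$, since $\rho(\hat B)\le\lambda/2$. The last $2s'+1$ coordinates of $A_0^kx$ sum to $\lambda^{k+1}$. Therefore
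\[
u_k=b^Tz_k^++\lambda^{k+1}-b^Tz_k^-=\lambda^{k+1}+\tilde v_k .
\]
So $u_k\equiv2\pmod4$ and $|g_k|\le2^{-k-1}$, and $g_k>0$ exactly when $v_k>0$. Part (1) follows from (\ref{formula}). Part (2) follows from Lemma \ref{amplify}, since $g\le2^{-\tau(v)}$.

Now let $h=1$. All entries are then $0$ or $1$, except in the last row of $A_0$ and $x$ and in the two rows of $G$ and $x'$. Form a matrix $U$ from the identity by repeating $\lambda$ times each column whose index is one of these exceptional rows. An integer of modulus at most $\lambda$ is a sum of $\lambda$ terms, each equal to zero or to its sign. Hence each member $M$ of the family can be written as $M=UM^\sharp$, where $M^\sharp$ is a sign matrix, binary if $M\ge0$. For a rank-one member we split only its column vector, so that $M^\sharp$ has rank one.

Replace $M$ by $M^\sharp U$, which consists of the columns of $M^\sharp$ with repetitions. The products $M_1^\sharp U\cdots M_\ell^\sharp U$ and $UM_1^\sharp\cdots UM_\ell^\sharp$ have the same nonzero eigenvalues. The new dimension is at most $4s'+3\lambda=O(s)$.
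\end{proof}

The Positivity Problem asks whether all terms of a given integer linear recurrence are nonnegative. It is hard for the universal theory of the reals, and hence coNP-hard \cite[Section 5]{OWult}. Its decidability was recently announced for distinct characteristic roots (see \cite{HJ}). As far as we know, it remains open in general from order six on \cite{OWlow}.

\begin{Corollary}\label{hard}
Positivity reduces in polynomial time to deciding whether $\rho(\cP)\le\lambda$, for an integer $\lambda$ and a nonnegative integer pair $\cP$ with a rank-one member. A computable upper bound on $L(\cP)$ for these pairs, in terms of the dimension and the largest entry, would make Positivity decidable.
\end{Corollary}

\begin{proof}
Apply Theorem \ref{transfer} to the negative of the given sequence. If that sequence has a negative term, the first one has index less than $L(\cP)$.
\end{proof}

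Thus, unless $\mathrm{P}=\mathrm{NP}$, the polynomial running time of the rank-one case does not survive the addition of one general matrix.

\section{Sign and binary matrix family}

To use part (3) of Theorem \ref{transfer}, we need realizations of height one. Expanding each entry in binary would cost a logarithmic factor in the size. The next lemma avoids this by letting many entries share the same auxiliary coordinates.

We use two classical facts. By Schnirelmann's theorem, every integer greater than one is a sum of a bounded number of primes \cite{Nathanson}. By Paley's construction \cite{Paley}, for every odd prime $p$ there is a sign matrix $W_p$ of order $p+1$ with $W_pW_p^T=pI$. We also put $W_1=I_2$.

\begin{Lemma}\label{compress}
Fix a positive integer $C$, and let $E\ge2$. Suppose $v$ has a realization of size at most $E$ and height $E^C$, with at most $E$ nonzero entries in all. Then there are an integer $D\ge1$ and a sequence $v'$ with a realization of height one and size $O_C(E)$, such that $v'_{D(k+2)}=v_k$ for $k\ge0$ and all other terms of $v'$ vanish.
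\end{Lemma}

\begin{proof}
Regard the realization as a weighted digraph with an added source and sink. The arc from the source to $i$ has weight $a_i$, the arc $j\to i$ has weight $B_{ij}$, and the arc from $i$ to the sink has weight $b_i$. Arcs of weight zero are omitted. The weight of a walk is the product of its arc weights. The walks of length $k+2$ from source to sink then have total weight $v_k$.

Let $q=\lceil\sqrt E\rceil$, and let $\Pi$ consist of $1$ and the odd primes up to $q$. Each weight has at most $D_0=2C+1$ digits in base $q$. Each nonzero digit, and $q$ itself, is a sum of boundedly many elements of $\Pi$. So each weight is, up to sign, a sum of $O_C(1)$ products of exactly $D_0$ elements of $\Pi$. Replace each arc by the corresponding parallel paths of length $D_0$. The resulting graph has $O_C(E)$ vertices and arcs, and its weights lie in $\pm\Pi$. Call its vertices old.

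For each $p\in\Pi$, divide the arcs of weight $\pm p$ into batches of $p+1$, with at most one smaller batch. For each batch introduce vertices $\beta_0,\dots,\beta_p$. Suppose its $i$th arc goes from $t_i$ to $t_i'$ and has weight $\epsilon_ip$. Remove that arc, introduce vertices $\alpha_i,\gamma_i$, and add the arcs
\[
t_i\xrightarrow{\ 1\ }\alpha_i\xrightarrow{(W_p)_{ij}}\beta_j\xrightarrow{(W_p)_{ij}}\gamma_i\xrightarrow{\ \epsilon_i\ }t_i'\qquad(0\le j\le p).
\]
Within a batch, the walks of length two from $\alpha_i$ to $\gamma_{i'}$ have total weight $p$ if $i=i'$, and $0$ otherwise. A walk from an old vertex meets old vertices exactly at every fourth step. Thus four steps in the new graph reproduce one step in the previous graph.

There are at most three new vertices per removed arc, and at most $\sum_{p\in\Pi}(p+1)=O(E)$ more for the smaller batches. The new graph has no multiple arcs, and its adjacency matrix is a sign matrix. With the coordinate vectors of the source and sink, it gives the required realization for $D=4D_0$.
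\end{proof}

\begin{Lemma}\label{late}
For every $d\ge1$ there is a sequence $v$ with a realization of height one and size $O(d)$ such that $2^{2^d}\le\tau(v)<\infty$.
\end{Lemma}

\begin{proof}
We first construct independent rotations with a small common denominator. Let $N$ be a power of two. For an odd prime $p<N/2$, put
\[
\zeta=\frac{N-p+\sqrt{-p(2N-p)}}{N}.
\]
Then $|\zeta|=1$. Since $\zeta+\bar\zeta$ is rational and not an integer, $\zeta$ is not a root of unity. The prime $p$ divides the squarefree part of $p(2N-p)<N^2$. So each field $\IQ(\zeta)$ arises from at most $2\log_2N$ primes. By Chebyshev's estimate, for some $N=O(d^2)$ we can choose $\zeta_0,\dots,\zeta_d$ of this form in distinct quadratic fields.

These numbers are multiplicatively independent. Indeed, the Galois group $\Gamma$ of their compositum acts by $\sigma(\zeta_j)=\zeta_j^{\chi_j(\sigma)}$, with distinct characters $\chi_j:\Gamma\to\{\pm1\}$. If $\prod_j\zeta_j^{n_j}=1$, orthogonality gives
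\[
1=\prod_{\sigma\in\Gamma}\sigma\Big(\prod_j\zeta_j^{n_j}\Big)^{\chi_i(\sigma)}=\zeta_i^{n_i|\Gamma|},
\]
so $n_i=0$ for every $i$. Put $x_j(k)=\re\zeta_j^k$. By Kronecker's theorem, every tail of the sequence $x(k)=(x_0(k),\dots,x_d(k))$ is dense in $[-1,1]^{d+1}$.

Now define
\[
\Psi(x)=x_d^2-256\Big((4x_0-1)^2+\sum_{j=1}^d(x_j-x_{j-1}^2)^2\Big)
\]
and $v_k=N^{4k}\big(k\Psi(x(k))-1\big)$. At the point with coordinates $\xi_j=4^{-2^j}$ we have $\Psi(\xi)=\xi_d^2>0$. By density, $\Psi(x(k))>\xi_d^2/2$ for arbitrarily large $k$. Hence $\tau(v)<\infty$.

Suppose $v_k>0$. Write $x=x(k)$ and $\eta=|x_d|/16\le1/16$. Since $\Psi(x)>0$, we have $|x_0-\xi_0|<\eta$ and $|x_j-x_{j-1}^2|<\eta$ for $j\ge 1$. It follows by induction that $|x_j-\xi_j|\le4\eta$, because
\[
\eta+4\eta(2\xi_{j-1}+4\eta)\le4\eta .
\]
For $j=d$ this gives $|x_d|\le\frac43\xi_d$. Therefore
\[
k>1/\Psi(x)\ge x_d^{-2}\ge\tfrac9{16}16^{2^d}>2^{2^d}.
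\]

Each sequence $N^kx_j(k)$ starts with $1,N-p$ and satisfies the recurrence $z_{k+2}=2(N-p)z_{k+1}-N^2z_k$, for the corresponding $p$. The sequence $v$ is a sum of $O(d)$ terms. Each term is a bounded integer, times $1$ or $k$, times a product of four sequences of the form $N^kx_j(k)$ or $N^k$. So $v$ has a block diagonal realization with $O(d)$ blocks of size at most $32$ and of height $N^{O(1)}$. Lemma \ref{compress} applies with $E=O(d)$ and an absolute $C$. It keeps $\tau$ finite and does not decrease it.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{dimension}
There is $c>0$ such that, for every sufficiently large $n$, there exist
\begin{enumerate}
\item[(1)] a pair $\cP$ of $n\times n$ binary matrices, one of rank one, with
\[L(\cP)=\deg\rho(\cP)\ge\exp\exp(cn);\]
\item[(2)] a triple $\cT$ of $n\times n$ sign matrices, two of rank one, with
\[L(\cT)=\deg\rho(\cT)\ge\exp\exp\exp(cn).\]
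\end{enumerate}
\end{Theorem}

\begin{proof}
Apply parts (2) and (3) of Theorem \ref{transfer} to the sequence of Lemma \ref{late}. The resulting dimensions are at most $C'd$ for an absolute $C'$. Take $d=\lfloor n/C'\rfloor$ and pad the matrices with zero rows and columns.
\end{proof}

We remark that, by Lemma \ref{amplify}, the lower estimates $\bar\rho_k(\cT)$ for this family are exactly constant for triply exponentially many steps, at a value which is not the JSR.

\section{Integer matrix family of fixed dimension}

When the dimension is fixed, only boundedly many rotations are available, and the repeated squaring of Lemma \ref{late} cannot be continued. We use a different idea. The solutions $k$ of an inequality $k\dist{k\theta-\phi}\le14$ form an infinite set, which for suitable $\phi$ is very sparse over a long range. One further rotation then separates a late solution from all the early ones.

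\subsection{Isolating a late index}

Let $\Omega(Y)$ be the set of real $\alpha$ such that $e(\alpha)=z/m$ for some $z\in\IZ[i]$ and some integer $1\le m\le Y$. We recall that consecutive denominators $q<q'$ of the continued fraction convergents of $\theta$ satisfy
\begin{equation}\label{cf}
\dist{q\theta}<\frac1{q'},\qquad \dist{m\theta}>\frac1{2q'}\quad(0<m<q'),\qquad q'<(2q)^\kappa .
\end{equation}
The first two inequalities are standard. The third follows from the first and (\ref{baker}).

\begin{Lemma}\label{isolate}
Let $Y\ge2$ and $T\ge4(2Y)^\kappa$ be integers, and let $0<\Delta\le1$. Assume that
\begin{enumerate}
\item[(a)] for every set of at most $\log_2T$ integers in $[Y,T]$, some $\phi\in\Omega(Y)$ satisfies $\dist{t\phi}\ge\Delta$ for all $t$ in the set;
\item[(b)] for every set of at most $2000\Delta^{-1}\log_2T$ integers in $[T,T^{2\kappa}]$, some $\alpha\in\Omega(Y)$ satisfies $\dist{t\alpha}\ge1/Y$ for all $t$ in the set.
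\end{enumerate}
Then there is an integer sequence $v$ with $T<\tau(v)<\infty$ which satisfies a monic integer recurrence of order $16$. Its coefficients and initial values are bounded by $Y^{O(1)}$, with an absolute implied constant.
\end{Lemma}

\begin{proof}
Put $K_0=(2Y)^\kappa$. The intervals $[K,2K)$ with $K=2^iK_0\le T$, $i\ge0$, cover $[K_0,T]$, and there are at most $\log_2T$ of them. For each, take the consecutive convergent denominators with $q\le K<q'$. By (\ref{cf}), $Y<q\le T$. Use (a) to choose $\phi$ with $\dist{q\phi}\ge\Delta$ for all these $q$, and put
\[
S=\{k\ge1:\ k\dist{k\theta-\phi}\le14\}.
\]

Firstly, we bound the number $n_K$ of elements of $S\cap[K,2K)$. For these $k$, the points $k\theta$ modulo one lie in an arc of length $28/K$. By (\ref{cf}) they are more than $1/(2q')$ apart. Those coming from any $q$ consecutive integers are more than $1/(2q)$ apart, so there are at most $1+56q/K\le57$ of them. Hence
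\[
n_K\le1+56q'/K\qquad\text{and}\qquad n_K\le57(1+K/q).
\]
If some $k$ lies in $S\cap[K,2K)$, then
\[
\Delta\le\dist{q\phi}\le q\dist{k\theta-\phi}+k\dist{q\theta}\le14q/K+2K/q' .
\]
So $K/q\le28/\Delta$ or $q'/K\le4/\Delta$. In either case $n_K\le2000/\Delta$. It follows that $S\cap[K_0,T]$ has at most $2000\Delta^{-1}\log_2T$ elements.

Secondly, we find a late element of $S$. Let $p_*/q_*$ be the first convergent with $q_*\ge2T$, so that $q_*<(4T)^\kappa$. Since $p_*$ and $q_*$ are coprime, some integer $k_*\in[q_*,2q_*)$ satisfies $\dist{k_*p_*/q_*-\phi}\le1/(2q_*)$. As $|\theta-p_*/q_*|<q_*^{-2}$, we get
\[
k_*\dist{k_*\theta-\phi}\le5,\qquad 2T\le k_*\le T^{2\kappa}.
\]
By (b), there is $\alpha\in\Omega(Y)$ such that
\begin{equation}\label{sep}
\dist{(k_*-k)\alpha}\ge1/Y\qquad\text{for all }k\in S\cap[K_0,T].
\end{equation}

Now choose $\beta\in\IZ[i]$ with $|Ye(k_*\alpha)-\beta|\le1$, and define
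\[
V_k=k\Big(3-\frac{k^2}{1000}|e(k\theta)-e(\phi)|^2-|Ye(k\alpha)-\beta|^2\Big)-3K_0 .
\]
Since $(10\pi)^2<1000$, we have $V_{k_*}\ge k_*-3K_0>0$. Conversely, suppose $V_k>0$. Then $k>K_0$, and the bracket is positive. Thus $k\dist{k\theta-\phi}<\sqrt{3000}/4<14$, so $k\in S$. Also
\[
4Y\dist{(k_*-k)\alpha}\le Y|e(k\alpha)-e(k_*\alpha)|<\sqrt3+1<4 .
\]
By (\ref{sep}) this forces $k>T$.

Finally, write $e(\phi)=z_1/m_1$ and $e(\alpha)=z_2/m_2$ as in the definition of $\Omega(Y)$, and put $v_k=1000m_1(5m_2)^kV_k$. We have
\begin{align*}
|e(k\theta)-e(\phi)|^2&=2-2\re\big(\bar z_1e(k\theta)\big)/m_1,\\
|Ye(k\alpha)-\beta|^2&=Y^2+|\beta|^2-2Y\re\big(\bar\beta e(k\alpha)\big).
\end{align*}
So $v$ is an integer sequence, and it satisfies the recurrence with characteristic polynomial
\[
(z-5m_2)^4\,(z^2-6m_2z+25m_2^2)^4\,\big(z^2-10(\re z_2)z+25m_2^2\big)^2 .
\]
The coefficients of this polynomial and the values $v_0,\dots,v_{15}$ are bounded by $Y^{O(1)}$.
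\end{proof}

\subsection{Choice of the rotations}

To verify (a) and (b) unconditionally, we use the angles
\[
f(x)=\frac1\pi\arctan\frac1x,\qquad e(f(x))=\frac{(x+i)^2}{x^2+1}.
\]
The next lemma is a variant of the divided difference method for integer points near a curve \cite{HS}. We give a full proof, since we need uniformity in the order $r$. We use Siegel's lemma in the following form: a homogeneous linear system of $r$ equations in $2r$ unknowns, with integer coefficients bounded by $M\ge1$, has a nonzero integer solution bounded by $2rM$.

\begin{Lemma}\label{curve}
Let $r\ge2$, $\ell\ge\max\{2r,32\}$, $X$ and $t$ be positive integers with $X\ell^{3r^2}\le t\le X^{r/2}$. Then at most $4rX/\ell$ integers $x\in[X,2X)$ satisfy $\dist{tf(x)}\le\ell^{-6r}$.
\end{Lemma}

\begin{proof}
Since $\pi f(x)=\operatorname{Im}\log(x+i)$, for $1\le j\le x$ we have
\[
\frac{|f^{(j)}(x)|}{j!}=\frac{\sin(j\arctan(1/x))}{\pi j(x^2+1)^{j/2}} .
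\]
The sine lies between $j/(2x)$ and $j/x$, and $x^j\le(x^2+1)^{j/2}\le\sqrt e\,x^j$. Hence
\begin{equation}\label{deriv}
\tfrac1{11}x^{-j-1}\le|f^{(j)}(x)|/j!\le\tfrac13x^{-j-1}.
\end{equation}
Put $\sigma=X\ell^{-3}(X/t)^{1/r}$ and $\nu=\lfloor\sigma\rfloor$. The hypotheses give $X\ge\ell^{6r}$ and $1\le\sigma\le X\ell^{-3r-3}$. In particular $\sigma/2\le\nu\le\sigma$.

The integers of $[X,2X)$ are covered by at most $X/\ell+\nu\le2X/\ell$ progressions $\{x_0+\nu j:0\le j<\ell\}$ with $x_0\in[X,2X)$. It suffices to show that each progression contains fewer than $2r$ of the integers in question. Suppose instead that $\dist{tf(x_0+\nu j)}\le\ell^{-6r}$ for all $j$ in a set $J\subset\{0,\dots,\ell-1\}$ with $|J|=2r$.

By Siegel's lemma there are integers $P_j$, $j\in J$, not all zero, with $|P_j|\le\ell^r$ and $\sum_jP_jj^i=0$ for $0\le i<r$. (Here $0^0=1$.) Let $r'$ be the least exponent with $\sum_jP_jj^{r'}\ne0$. By the Vandermonde determinant, $r\le r'<2r$. The integers $Q_j=P_jj^{r'-r}$ then satisfy
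\[
\sum_j|Q_j|\le\ell^{2r},\qquad\sum_jQ_jj^i=0\quad(0\le i<r),\qquad 1\le\Big|\sum_jQ_jj^r\Big|\le\ell^{3r}.
\]

Let $\Sigma=\sum_jQ_jf(x_0+\nu j)$ and $w=\nu^rx_0^{-r-1}$. Expand $f$ about $x_0$ by Taylor's formula. The terms of degree less than $r$ cancel. By (\ref{deriv}), the term of degree $r$ has modulus between $w/11$ and $\ell^{3r}w/3$. The remainder has modulus at most
\[
\tfrac13\ell^{2r}(\nu\ell)^{r+1}x_0^{-r-2}\le w/(3\ell^2).
\]
Thus $w/12\le|\Sigma|\le\ell^{3r}w/2$. Since $t\sigma^rX^{-r-1}=\ell^{-3r}$, we also have $2^{-2r-1}\ell^{-3r}\le tw\le\ell^{-3r}$. Therefore
\[
\ell^{-4r}<\frac{\ell^{-3r}}{24\cdot4^r}\le|t\Sigma|\le\frac12 .
\]
So $\dist{t\Sigma}>\ell^{-4r}$. But the choice of $J$ gives $\dist{t\Sigma}\le\ell^{2r}\ell^{-6r}$, a contradiction.
\end{proof}

In what follows, GRH means the Riemann hypothesis for the Hecke $L$-functions of $\IQ(i)$ with characters $(z)\mapsto(z/|z|)^{4m}$, $m\in\IZ\setminus\{0\}$. Under GRH, uniformly for $m\ne0$ and $X\ge2$,
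\begin{equation}\label{grh}
\sum_{(z):\,|z|^2\le X}\Lambda((z))\,(z/|z|)^{4m}=O\big(X^{1/2}\log^2(X|m|)\big),
\end{equation}
where $\Lambda$ is the von Mangoldt function on nonzero ideals of $\IZ[i]$ \cite[Theorem 5.15]{IK}.

\begin{Theorem}\label{height}
There are absolute constants $c>0$ and $n_0$ such that the following hold for all sufficiently large $H$, with
\[
\Phi(H)=H^{c\sqrt{\log H/\log\log H}}.
\]
\begin{enumerate}
\item[(1)] Some sequence $v$ satisfying a monic integer recurrence of order $16$, with integer coefficients and initial values bounded by $H$, has $\Phi(H)\le\tau(v)<\infty$.
\item[(2)] Some pair $\cP$ of $n_0\times n_0$ integer matrices with entries in $[0,H]$, one of rank one, has $L(\cP)=\deg\rho(\cP)\ge\Phi(H)$.
\item[(3)] Some triple $\cT$ of $n_0\times n_0$ integer matrices with entries in $[-H,H]$, two of rank one, has $L(\cT)=\deg\rho(\cT)\ge\exp\Phi(H)$.
\end{enumerate}
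Under GRH, all three statements hold with $\Phi(H)=\exp(H^c)$.
\end{Theorem}

\begin{proof}
Parts (2) and (3) follow from part (1) and Theorem \ref{transfer} with $s=16$, after dividing $H$ by a constant and decreasing $c$. So it suffices to prove (1).

For a large integer $r$, put
\[
\ell_1=r^6,\quad \ell_2=r^{37r},\quad X=\ell_2^{16\kappa r},\quad Y=4X^2,\quad T=\ell_2^{4r^2},\quad\Delta=\ell_1^{-6r}.
\]
Then $f(x)\in\Omega(Y)$ for all integers $x\in[X,2X)$. For large $r$ we have $T\ge4(2Y)^\kappa$, and
\[
X\ell_1^{3r^2}\le Y,\qquad X\ell_2^{3r^2}\le T,\qquad T^{2\kappa}=X^{r/2},\qquad \ell_2^{-6r}\ge1/Y .
\]
Given a set as in (a) of Lemma \ref{isolate}, apply Lemma \ref{curve} with $\ell=\ell_1$ to each of its elements. The proportion of $x\in[X,2X)$ for which $\phi=f(x)$ fails is at most
\[
(4r/\ell_1)\log_2T=O(r^{-2}\log r).
\]
Given a set as in (b), apply it with $\ell=\ell_2$. The proportion for which $\alpha=f(x)$ fails is at most
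\[
(4r/\ell_2)\cdot2000\,r^{36r}\log_2T=O(r^{4-r}\log r).
\]
Both are less than one for large $r$, so Lemma \ref{isolate} applies. Here $\log Y=\Theta(r^2\log r)$ and $\log T=\Theta(r^3\log r)$. Take the largest $r$ for which the bound $Y^{O(1)}$ of that lemma is at most $H$. Then $r=\Theta(\sqrt{\log H/\log\log H})$ and $\log T=\Theta(r\log H)$, which proves the unconditional statement.

Now assume GRH. For a large integer $X$, put
\[
Y=X^2,\qquad T=\lceil\exp(X^{1/20})\rceil,\qquad\Delta=X^{-1/10}.
\]
Choose an ideal $(z)$ of norm at most $X$ at random, with probability proportional to $\Lambda((z))$. Define $\alpha\in\Omega(Y)$ by $e(\alpha)=z^4/|z|^4$. By the prime ideal theorem the total weight is asymptotic to $X$. So (\ref{grh}) shows that $e(m\alpha)$ has mean $O(X^{-2/5})$ for $0<|m|\le XT^{2\kappa}$.

Let $X^{-1/3}\le\delta\le1/2$ and $M=\lfloor1/(2\delta)\rfloor$. The Fej\'er kernel
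\[
\sum_{|j|<M}(1-|j|/M)\,e(ju)
\]
is nonnegative, and it is at least $4M/\pi^2$ when $\dist u\le\delta$. Take its mean at $u=t\alpha$, for an integer $1\le t\le T^{2\kappa}$. We find that $\dist{t\alpha}\le\delta$ has probability $O(M^{-1}+X^{-2/5})=O(\delta)$.

With $\delta=\Delta$, the probability of failure in (a) is $O(X^{-1/10+1/20})$. With $\delta=X^{-1/3}\ge1/Y$, the probability of failure in (b) is $O(X^{-1/3+1/10+1/20})$. Both tend to zero, so Lemma \ref{isolate} applies. Taking $X$ to be the integer part of a small fixed power of $H$ completes the proof.
\end{proof}

\section{Concluding Remarks}

A family of $m$ rank-one matrices has a spectral maximizing product of length at most $m$. One general member preserves the finiteness property, but we have shown that it can raise the length, and the degree of the JSR, to a triple exponential in the dimension. This happens already for three sign matrices. Hence the exponents in the formula of Liu and Xiao cannot be cut off below that level.

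We have not proved matching upper bounds for the whole class, and we do not claim that our lower bounds are optimal. By Corollary \ref{hard}, any computable upper bound, even for nonnegative pairs, would decide the Positivity Problem for all integer linear recurrences. It also remains open whether the bound $\exp(H^c)$ for pairs in fixed dimension can be proved without GRH.

\end{document}
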